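\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\EE{\mathbb{E}}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{Dieudonn\'e determinants as exact expansion constants\\ of sumsets in positive characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear symbolic matrix $A=A_1x_1+\cdots+A_mx_m$ sends a set $S$ of vectors to the sumset $A(S)=A_1S+\cdots+A_mS$. We show that the Dieudonn\'e determinant of $A$, taken in non-commuting variables, governs the size of this sumset. For $A$ over $\FF_q(t)$, every compact $S\subseteq\FF_q((1/t))^n$ satisfies $\mu(A(S))\ge q^{\deg\Det A}\mu(S)$, and the constant is sharp.

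Our main result concerns finite sets. If $A$ is irreducible over a global function field $\KK$, then
$|A(S)|\ge \hgt(A)^{1/e(A)}|S|$
for all sufficiently large finite $S\subseteq\KK^n$. Here $\hgt(A)$ is the product of the local absolute values of $\Det A$, and $e(A)$ is the number of additive direct summands of $A$. There is no error term, and equality holds for arbitrarily large $S$. This determines the optimal constant in the function field version of Bukh's problem on sums of linear transformations. The matrices $A_i$ need not commute, and all of their linear combinations may be singular. The proof uses an entropy inequality on flags of submodules and a Kneser-type theorem that passes from subgroups to sets without loss.
\end{abstract}

\section{Introduction}

Let $A=A_1x_1+\cdots+A_mx_m$ be a {\em linear matrix}, where the $A_i$ are $n\times n$ matrices over a field $\KK$ and the $x_i$ are non-commuting variables. For $S\subseteq\KK^n$, let
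\[
A(S):=\{A_1s_1+\cdots+A_ms_m \mid s_1,\ldots,s_m\in S\}.
\]
The two basic duality theorems for linear matrices describe how much this operation expands. Fortin and Reutenauer~\cite{FR} expressed the non-commutative rank (nc-rank) of $A$ by the minimum of $\dim A(U)-\dim U$ over vector subspaces $U$. Hirai~\cite{Hirai} found the weighted version, for the degree of the Dieudonn\'e determinant $\Det A$. Over $\FF_q(t)$ it reads
\begin{equation}\label{eqn:intro}
q^{\deg\Det A}=\inf_L \frac{\mu(A(L))}{\mu(L)},
\end{equation}
where $\mu$ is Haar measure on $\FF_q((1/t))^n$ and $L$ ranges over lattices. He showed that this is a discrete convex problem on a Euclidean building. For polynomial matrices he solved it in time polynomial in $n$, $m$ and the degrees of the entries, using the nc-rank algorithm of~\cite{IQS2}.

Subspaces and lattices are closed under addition. For arbitrary finite sets, the size of $A(S)$ is studied in additive combinatorics under the name of {\em sums of linear transformations}. Bukh~\cite{Bukh} proved that $|A(S)|\ge(\sum_i|A_i|-o(1))|S|$ when the $A_i$ are coprime integers, and he conjectured a bound for integer matrices with the constant $(\sum_i|\det A_i|^{1/n})^n$. Conlon and Lim~\cite{CL1} identified the right hypotheses, {\em irreducibility} and {\em coprimality}, and proved the case $m=2$. Further cases are in~\cite{LJM}, and Yan~\cite{Yan} recently treated arbitrary $m$. This constant is not always optimal. Extending work of Krachun and Petrov~\cite{KP}, Conlon and Lim~\cite{CL2} found the optimal one for matrices that commute after a common left multiplication. All of these results are in characteristic zero, where an error term is unavoidable: an interval $S\subseteq\ZZ$ has $|S+2\cdot S|=3|S|-2$.

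The two hypotheses of Conlon and Lim are optimality conditions for the duality theorems above. Irreducibility says that only the trivial subspaces are optimal in the Fortin--Reutenauer formula. Coprimality says that the standard lattice is optimal in the $p$-adic version of (\ref{eqn:intro}) for every prime $p$. One may therefore ask whether $\Det A$ controls the expansion of all sets. We show that it does in positive characteristic. Our results are the following.

\begin{itemize}
\item Both duality theorems extend to arbitrary sets. For any homomorphisms $A_i$ on a finite module, the minimum of $|A(S)|/|S|$ is attained by a submodule (Theorem~\ref{thm:Hall}). Over any non-Archimedean local field, the infimum in (\ref{eqn:intro}) is unchanged when $L$ ranges over all compact sets of positive measure (Theorem~\ref{thm:local}). This is a sharp inequality of Brunn--Minkowski type, with no hypothesis on $A$.

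\item Our main result (Theorem~\ref{thm:main}) gives the exact expansion constant of large finite sets, for every irreducible $A$ over a global function field. The constant is $\hgt(A)^{1/e(A)}$. For example, suppose that $A$ is irreducible and coprime over $\FF_q[t]$, and does not split into a direct sum as a system of additive maps. Then
\[
|A_1S+\cdots+A_mS|\ \ge\ q^{\deg\Det A}\,|S|
\]
for all sufficiently large finite $S\subseteq\FF_q[t]^n$, with equality for arbitrarily large $S$. In this case Hirai's algorithm computes the optimal constant. The ordinary determinant cannot replace $\Det$: in Example~\ref{ex:skew} it vanishes identically.

\item We prove a Kneser-type theorem for linear maps between arbitrary $\FF_p$-vector spaces (Theorem~\ref{thm:Kneser}). It applies, for instance, whenever two of the maps are injective. If all large finite subspaces expand by a factor $\kappa$, then all large finite sets expand by the same factor. Moreover, a nearly extremal set has the same sumset as an exactly extremal union of boundedly many cosets.

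\item Over $\RR$ we prove a counterpart of the local inequality, in which (\ref{eqn:intro}) becomes a scaling problem for the trace norm (Theorem~\ref{thm:real}). We do not claim that this bound is always sharp.
\end{itemize}

Section~\ref{sec:pre} recalls the duality theorems and defines the height. Section~\ref{sec:entropy} associates a weighted flag with a random vector and derives the first item. Section~\ref{sec:Kneser} proves the Kneser-type theorem, and Section~\ref{sec:main} proves the main theorem. The real case is in the appendix.

We leave three questions open: an explicit bound on how large $S$ must be, the case of reducible $A$, and the efficient computation of $e(A)$.

\section{Linear matrix and height}\label{sec:pre}

\subsection{Nc-rank and irreducibility}

We use the nc-rank only through the following theorem.

\begin{Thm}[\cite{FR,IQS1}]\label{thm:FR}
For an $n\times n$ linear matrix $A$ over a field $\KK$,
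\[
\ncrank A=n+\min\{\dim A(U)-\dim U \mid U \mbox{ is a subspace of }\KK^n\}.
\]
It equals $n$ if and only if, for some $d$, $\det\sum_i A_i\otimes M_i$ is a nonzero polynomial in the entries of $d\times d$ matrices $M_1,\ldots,M_m$.
\end{Thm}

We call $A$ {\em nc-nonsingular} if $\ncrank A=n$.

\begin{Lem}\label{lem:blowup}
If $\KK$ has characteristic $p$ and $A$ is nc-nonsingular, then there are $d$ and $M_i\in\FF_p^{d\times d}$ such that $B:=\sum_iA_i\otimes M_i$ is nonsingular.
\end{Lem}
\begin{proof}
Let $f$ be the nonzero polynomial in Theorem~\ref{thm:FR}, and choose $s$ with $s\deg f<p^s$. Each Galois conjugate of a uniformly random point over $\FF_{p^s}$ is a zero of $f$ with probability at most $\deg f/p^s$. So there is a point none of whose $s$ conjugates is a zero. Replace each of its entries by the corresponding $s\times s$ multiplication matrix over $\FF_p$. Over the algebraic closure, the resulting tuple is similar to the direct sum of the conjugates.
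\end{proof}

Following~\cite{CL1}, we call $A\ne0$ {\em irreducible} if $\dim A(U)>\dim U$ for every subspace $U$ other than $0$ and $\KK^n$. Then $A(\KK^n)=\KK^n$, and $A$ is nc-nonsingular.

\begin{Lem}\label{lem:redundant}
Let $A$ be irreducible. If $n=1$, assume that at least two $A_j$ are nonzero. Then $\sum_{j\ne i}A_j\KK^n=\KK^n$ for every $i$.
\end{Lem}
\begin{proof}
This is clear for $n=1$. Let $n\ge2$, and suppose that the sum lies in a hyperplane $Z$. The preimage of $Z$ under $A_i$ contains a hyperplane $U$. Then $A(U)\subseteq Z$, a contradiction.
\end{proof}

\subsection{Dieudonn\'e determinant and height}

Let $F$ be a non-Archimedean local field with valuation ring $O$, and let $\mu$ be Haar measure on $F^n$. A {\em lattice} is an $O$-submodule spanned by a basis of $F^n$. For a linear matrix $A$ over $F$, define
\begin{equation}\label{eqn:absDet}
|\Det A|_F:=\inf\{\mu(A(L))/\mu(L) \mid L\mbox{ is a lattice}\}.
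\end{equation}
The notation comes from Hirai's duality theorem.

\begin{Thm}[{\cite[Theorem 4.2]{Hirai}}]
For a linear matrix $A$ over $\FF_q(t)$, $\deg\Det A$ is the infimum of $-\deg\det P-\deg\det Q$ over all nonsingular $P,Q\in\FF_q(t)^{n\times n}$ such that every entry of every $PA_iQ$ has degree at most $0$.
\end{Thm}

For $F=\FF_q((1/t))$, the constraint says $A(QO^n)\subseteq P^{-1}O^n$. Every lattice has a basis in $\FF_q(t)^n$, so $|\Det A|_F=q^{\deg\Det A}$.

Let $\KK$ be a {\em global function field}, that is, a finite extension of $\FF_p(t)$. For a place $v$, let $\KK_v$ be the completion and $O_v$ its valuation ring. We write $|\Det A|_v$ for (\ref{eqn:absDet}) over $\KK_v$. Suppose that $A$ is nc-nonsingular, and take $B$ from Lemma~\ref{lem:blowup}. Since $B$ maps $L^d$ into $A(L)^d$, we have
\begin{equation}\label{eqn:lowerB}
|\Det A|_v\ge|\det B|_v^{1/d}>0.
\end{equation}
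The ratios in (\ref{eqn:absDet}) are powers of $p$, so the infimum is attained. For all but finitely many $v$, the $A_i$ are integral and $\det B$ is a unit. For these $v$, the lattice $O_v^n$ is optimal and $A(O_v^n)=O_v^n$. Hence we can define the {\em height}
\[
\hgt(A):=\prod_v|\Det A|_v .
\]

As in~\cite{CL1}, call $A$ over $\FF_q[t]$ {\em coprime} if there are no nonsingular $P,Q$ over $\FF_q(t)$ such that all $PA_iQ$ are polynomial and $\deg\det PQ<0$. If $A$ is nc-nonsingular and coprime, then
\[
\hgt(A)=q^{\deg\Det A}.
\]
Indeed, $|\Det A|_v\le1$ at every finite place. Suppose that the inequality is strict at $v$. Take the free $\FF_q[t]$-module $\Lambda$ whose completion is optimal at $v$ and standard at the other finite places. Bases $Q$ of $\Lambda$ and $P^{-1}$ of $A(\Lambda)$ then violate coprimality, by the product formula.

\section{Entropy and flags}\label{sec:entropy}

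Outside the appendix, all random variables take finitely many values. We write $H$ for Shannon entropy with the natural logarithm, and $X/U$ for the coset $X+U$. Independent copies of $X$ are denoted by $X_1,X_2,\ldots$. The notation $A(S)$ is used for any tuple of homomorphisms.

\subsection{The flag of a random vector}

Let $V$ be a module over a ring $R$. We consider two cases, each with a size function $\ell$ that is additive on exact sequences.
\begin{itemize}
\item[(a)] $R$ is a field, $V$ is finite-dimensional, and $\ell=\dim$.
\item[(b)] $V$ is finite, and $\ell=\log|\cdot|$.
\end{itemize}
The next lemma replaces a random vector by a weighted flag, which in case (a) is a point of the cone over the spherical building. The flag is of Harder--Narasimhan type. Reductions to subgroups are familiar from discrete Brascamp--Lieb inequalities~\cite{CDKSY,LN}. Here the summands must share one distribution, and it is essential that a single flag serves all the copies of $X$.

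\begin{Lem}\label{lem:flag}
For every random variable $X$ in $V$ there are submodules $V=U_0\supsetneq U_1\supsetneq\cdots\supsetneq U_s=0$ and weights $\lambda_0,\ldots,\lambda_s\ge0$ such that $H(X)=\sum_j\lambda_j\ell(U_j)$ and
\begin{equation}\label{eqn:flag}
H(\Psi(X_1,\ldots,X_a))\ge\sum_j\lambda_j\,\ell(\Psi(U_j^a))
\end{equation}
for every $a$ and every $R$-linear map $\Psi$ on $V^a$. In case {\rm (b)} we can take $\sum_j\lambda_j=1$.
\end{Lem}
\begin{proof}
Given $U_{j-1}\ne0$, choose as $U_j$ a proper submodule $U$ of $U_{j-1}$ that minimizes
\[
\frac{H(X/U\mid X/U_{j-1})}{\ell(U_{j-1}/U)}.
\]
This ratio takes finitely many values. Let $\alpha_j$ be the minimum. The ratio at $U=U_{j+1}$ is a weighted mean of $\alpha_j$ and $\alpha_{j+1}$, so $\alpha_j\le\alpha_{j+1}$. Put $\alpha_0:=0$ and $\lambda_j:=\alpha_{j+1}-\alpha_j$ for $j<s$. In case (a) put $\lambda_s:=0$. In case (b) we have $\alpha_s\le1$, and we put $\lambda_s:=1-\alpha_s$. The chain rule and summation by parts give
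\[
H(X)=\sum_{j=1}^s\alpha_j\ell(U_{j-1}/U_j)=\sum_j\lambda_j\ell(U_j).
\]

Let $\mathbf{X}:=(X_1,\ldots,X_a)$ and $Y:=\Psi(\mathbf X)$. Refine the chain $U_0^a\supset\cdots\supset U_s^a$ by lowering one factor at a time. Let $G\supset G'$ be consecutive members, where the $r$-th factor drops from $U_{j-1}$ to $U_j$. The module $G'':=G\cap\Psi^{-1}(\Psi G')$ lies between $G'$ and $G$. Hence it arises from $G$ by replacing the $r$-th factor with some $U\subseteq U_{j-1}$, and $U_{j-1}/U\simeq\Psi G/\Psi G'$.

The coset $\mathbf X/G$ determines $Y/\Psi G$. Once $\mathbf X/G$ is given, $Y/\Psi G'$ and $\mathbf X/G''$ determine each other. Using independence, we get
\begin{align*}
H(Y/\Psi G'\mid Y/\Psi G)&\ge H(\mathbf X/G''\mid\mathbf X/G)\\
&=H(X_r/U\mid X_r/U_{j-1})\ \ge\ \alpha_j\,\ell(\Psi G/\Psi G').
\end{align*}
Summing along the chain gives $H(Y)\ge\sum_j\alpha_j\ell(\Psi(U_{j-1}^a)/\Psi(U_j^a))$. Summation by parts turns this into (\ref{eqn:flag}).
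\end{proof}

For an irreducible matrix, little expansion forces almost all of the weight onto $U_0$.

\begin{Cor}\label{cor:rank}
Let $A$ be irreducible over $\KK$, let $X$ be a random variable in $\KK^n$, and put $\Delta:=H(\sum_iA_iX_i)-H(X)$. Then $\Delta\ge0$, and every $\KK$-linear map $\Psi$ on $(\KK^n)^a$ satisfies
\[
H(\Psi(X_1,\ldots,X_a))\ge\left(H(X)/n-\Delta\right)\rank\Psi .
\]
\end{Cor}
\begin{proof}
By Lemma~\ref{lem:flag} and irreducibility,
$\Delta\ge\sum_j\lambda_j(\dim A(U_j)-\dim U_j)\ge\sum_{0<j<s}\lambda_j$.
Hence $H(X)\le n(\lambda_0+\Delta)$. Now keep only the term $j=0$ in (\ref{eqn:flag}).
\end{proof}

\subsection{Duality for arbitrary sets}

\begin{Thm}\label{thm:Hall}
Let $A_1,\ldots,A_m:V\to V'$ be $R$-linear maps, where $V$ is finite. Let $\kappa$ be the minimum of $|A(U)|/|U|$ over submodules $U$ of $V$. Then
\[
H(A_1X_1+\cdots+A_mX_m)\ge H(X)+\log\kappa
\]
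for every random variable $X$ in $V$. Consequently $|A(S)|\ge\kappa|S|$ for every $S\subseteq V$.
\end{Thm}
\begin{proof}
By Lemma~\ref{lem:flag}, the difference of the two entropies is at least $\sum_j\lambda_j\log(|A(U_j)|/|U_j|)\ge\log\kappa$. For the last claim, take $X$ uniform on $S$.
\end{proof}

With Theorem~\ref{thm:FR}, this shows that a linear matrix over $\FF_q$ satisfies $\min_{S\ne\emptyset}|A(S)|/|S|=q^{\ncrank A-n}$. The weighted version is as follows.

\begin{Thm}\label{thm:local}
For every linear matrix $A$ over a non-Archimedean local field $F$ and every compact $S\subseteq F^n$,
\[
\mu(A(S))\ge|\Det A|_F\,\mu(S).
\]
The constant is best possible.
\end{Thm}
\begin{proof}
We may assume $|\Det A|_F>0$, so that $A$ sends lattices to lattices. Take lattices $L\subseteq L'$ with $S\subseteq L'$. Apply Theorem~\ref{thm:Hall} to the induced $O$-linear maps $L'/L\to F^n/A(L)$. The submodules of $L'/L$ correspond to lattices, so
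\[
\mu(A(S)+A(L))\ge|\Det A|_F\,\mu(S+L)\ge|\Det A|_F\,\mu(S).
\]
Let $L$ shrink to $0$. Since $A(S)$ is compact, the left side tends to $\mu(A(S))$. Sharpness is immediate from (\ref{eqn:absDet}).
\end{proof}

\section{From subgroups to sets}\label{sec:Kneser}

Theorem~\ref{thm:Hall} never gives a constant greater than $1$, because the zero submodule takes part in the minimum. In this section we remove the influence of small subgroups. As in Kneser's theorem~\cite{Kneser}, the conclusion is that a small sumset is periodic.

\begin{Thm}\label{thm:Kneser}
For a prime $p$, an integer $m\ge2$, and reals $\kappa>0$, $r\ge1$, $C\ge0$, there is $\varepsilon>0$ with the following property. Let $A_1,\ldots,A_m:V\to V'$ be linear maps between $\FF_p$-vector spaces such that
\begin{equation}\label{eqn:hypU}
|A(U)|\ge\kappa|U|\quad\mbox{for every finite subspace $U$ with $|U|\ge r$.}
\end{equation}
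Let $S\subseteq V$ be finite with $|S|\ge1/\varepsilon$ and $|A(S)|\le(\kappa+\varepsilon)|S|$. For $X$ uniform on $S$, assume
\begin{equation}\label{eqn:hypS}
H\Bigl(\sum_{j\ne i}A_jX_j\Bigr)\ge\log|S|-C\quad(i=1,\ldots,m).
\end{equation}
Then there is a finite subspace $U$ such that
\begin{equation}\label{eqn:periodic}
|U|\ge\varepsilon|S|,\qquad A(S+U)=A(S),\qquad |A(S)|=\kappa|S+U|.
\end{equation}
\end{Thm}

If two of the maps are injective, then (\ref{eqn:hypS}) holds with $C=0$. Hence:

\begin{Cor}
If two of the $A_i$ are injective and {\rm (\ref{eqn:hypU})} holds, then $|A(S)|\ge\kappa|S|$ for every finite $S$ whose size exceeds a bound depending only on $p,m,\kappa,r$.
\end{Cor}

We use three standard facts.
\begin{itemize}
\item Pinsker's inequality: probability distributions satisfy $\|\sigma-\tau\|_1^2\le2\sum\sigma\log(\sigma/\tau)$.
\item The Kaimanovich--Vershik inequality~\cite{KV}: independent $X,Y,Z$ in an abelian group satisfy $H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X)$.
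\item Ruzsa's theorem~\cite{Ruzsa}: a finite set $T$ in an $\FF_p$-vector space with $|T+T|\le c|T|$ lies in a coset of a subspace of size at most $c^2p^{c^4}|T|$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:Kneser}]
Suppose that there is a sequence of counterexamples with $\varepsilon\to0$. All asymptotic notation refers to this sequence. It suffices to find, along a subsequence, subspaces $U$ with $|U|=\Omega(|S|)$ that satisfy the two equalities in (\ref{eqn:periodic}). Translating $S$, we assume $0\in S$. Put
\[
T:=A(S),\qquad Y:=\sum_iA_iX_i,\qquad Y_i:=\sum_{j\ne i}A_jX_j .
\]

\paragraph{Step 1: $S$ is dense in its span.}
If $Z$ takes values in $S$ and is independent of $Y_i$, then $Y_i+A_iZ\in T$. By (\ref{eqn:hypS}),
\begin{equation}\label{eqn:gain}
H(Y_i+A_iZ)-H(Y_i)=O(1).
\end{equation}
Let $Z$ now be uniform on $T+T$. Write $Z=\sum_{l=1}^{2m}A_{i(l)}Z_l$, where the $Z_l\in S$ are functions of $Z$. Let $Y^{(l)}$ be a copy of $Y_{i(l)}$, with $Y$, $Z$ and all the $Y^{(l)}$ independent. Put $\Sigma:=\sum_lY^{(l)}$.

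The sum $Z+\Sigma$ is a function of the tuple $(Y^{(l)}+A_{i(l)}Z_l)_l$. So its mutual information with $Z$ is at most that of the tuple. By subadditivity and (\ref{eqn:gain}),
\[
H(Z+\Sigma)-H(\Sigma)\le\sum_l\Bigl(H(Y^{(l)}+A_{i(l)}Z_l)-H(Y^{(l)})\Bigr)=O(1).
\]
The variable $\Sigma$ is a sum of $2m(m-1)$ independent terms, each distributed as some $A_jX$. Add them to $Y$ one at a time. By the Kaimanovich--Vershik inequality and (\ref{eqn:gain}), each addition raises the entropy by $O(1)$. Thus $H(\Sigma)\le H(Y+\Sigma)\le\log|T|+O(1)$, and
\[
\log|T+T|=H(Z)\le H(Z+\Sigma)\le\log|T|+O(1).
\]

Since $0\in T$, Ruzsa's theorem shows that the span of $T$ has size $O(|S|)$. Replace $V$ by the span of $S$, and $V'$ by $A(V)$. The latter is the span of $T$, because $A_iS\subseteq T$. By (\ref{eqn:hypU}), both $|V|$ and $|V'|$ are $\Theta(|S|)$. By (\ref{eqn:hypS}), so is $|\sum_{j\ne i}A_jV|$. Comparison with uniform variables on $V$ now gives:
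\begin{itemize}
\item[($*$)] If the $Z_j$ are independent variables in $V$ with point probabilities at most $1/|S|$, then the point probabilities of $\sum_{j\ne i}A_jZ_j$ are $O(1/|S|)$.
\end{itemize}

\paragraph{Step 2: smoothing.}
Let $\sigma,\rho,\rho_i$ be the distributions of $X,Y,Y_i$. For a character $\chi$ of $V'$, let $\hat\rho(\chi):=\EE\chi(Y)=\prod_i\EE\chi(A_iX)$, and define $\hat\rho_i$ likewise. By ($*$) and Parseval's identity, $\sum_\chi|\hat\rho(\chi)|^2\le\sum_\chi|\hat\rho_i(\chi)|^2=O(1)$.

Fix $\eta>0$ and let $\Gamma:=\{\chi\mid|\hat\rho(\chi)|\ge\eta^m\}$. Its size is $O(\eta^{-2m})$. If $\chi\notin\Gamma$, some factor of $\hat\rho(\chi)$ has absolute value less than $\eta$, so $|\hat\rho(\chi)|\le\eta|\hat\rho_i(\chi)|$ for some $i$. Therefore
\begin{equation}\label{eqn:tail}
\sum_{\chi\notin\Gamma}|\hat\rho(\chi)|^2=O(\eta^2).
\end{equation}
Define
\[
U:=\{x\in V\mid\chi(A_ix)=1\mbox{ for all $i$ and all $\chi\in\Gamma$}\},\qquad W:=A(U).
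\]
The index of $U$ is bounded in terms of $\eta$, so eventually $|U|\ge r$. Apply Theorem~\ref{thm:Hall} to the induced maps $V/U\to V'/W$. By (\ref{eqn:hypU}), every random variable $Z$ in $V/U$, with independent copies $Z_i$, satisfies
\begin{equation}\label{eqn:quotient}
H\Bigl(\sum_iA_iZ_i\Bigr)\ge H(Z)+\log\bar\kappa,\qquad\mbox{where }\bar\kappa:=\kappa|U|/|W|.
\end{equation}

Let $\tilde X$ be $X$ plus an independent uniform element of $U$, and let $\tilde Y:=\sum_iA_i\tilde X_i$. Their distributions $\tilde\sigma$ and $\tilde\rho$ are the averages of $\sigma$ and $\rho$ over the cosets of $U$ and $W$, respectively. The Fourier coefficients of $\tilde\rho$ equal those of $\rho$ at characters trivial on $W$, including all of $\Gamma$, and vanish elsewhere. So by (\ref{eqn:tail}), the functions $|V'|\rho$ and $|V'|\tilde\rho$ have mean square distance $O(\eta^2)$. Both are bounded, by ($*$). Since $x\log x$ is uniformly continuous on bounded intervals, $H(\tilde Y)\le H(Y)+\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$, uniformly along the sequence.

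By (\ref{eqn:quotient}) with $Z=X/U$, we obtain
\begin{align*}
\log\kappa|S|&\le H(\tilde X)+\log\kappa\le H(\tilde Y)\le H(Y)+\omega(\eta)\\
&\le\log|T|+\omega(\eta)\le\log\kappa|S|+\omega(\eta)+o(1).
\end{align*}
Hence $H(\tilde X)-H(X)$ and $\log|T|-H(Y)$ are at most $\omega(\eta)+o(1)$. They are the relative entropies of $\sigma$ with respect to $\tilde\sigma$, and of $\rho$ with respect to the uniform distribution on $T$. The second does not depend on $\eta$, so it tends to $0$. Pinsker's inequality gives
\begin{equation}\label{eqn:Pinsker}
\|\sigma-\tilde\sigma\|_1^2\le2\omega(\eta)+o(1),\qquad\bigl\|\rho-{\bf 1}_T/|T|\bigr\|_1=o(1).
\end{equation}

\paragraph{Step 3: $T$ is nearly periodic.}
Replace $X_i$ by $\tilde X_i$ for one $i$ at a time. By ($*$), each replacement changes each point probability of the sum by $O(\|\sigma-\tilde\sigma\|_1/|S|)$. By (\ref{eqn:Pinsker}), we can fix $\eta$ so that eventually
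\[
\|\rho-\tilde\rho\|_\infty\le1/(4|T|).
\]
From now on $U$ and $W$ belong to this $\eta$. Both have bounded index, since $|W|\ge\kappa|U|$.

Let $T_0:=\{y\mid\tilde\rho(y)\ge1/(2|T|)\}$, a union of cosets of $W$. We have $\rho>0$ on $T_0$, and $\rho\le3/(4|T|)$ outside $T_0$. By (\ref{eqn:Pinsker}),
\begin{equation}\label{eqn:T0}
T_0\subseteq T,\qquad|T\setminus T_0|=o(|S|).
\end{equation}

\paragraph{Step 4: $S$ has no exceptional points.}
Let $\bar S\subseteq V/U$ and $\bar T_0\subseteq V'/W$ be the images of $S$ and $T_0$. The two quotients have bounded size, and $|U|/|W|$ is a power of $p$ bounded above and below. Choose bases and pass to a subsequence. We may then assume that the induced maps $V/U\to V'/W$, the sets $\bar S,\bar T_0$, and the number $\bar\kappa$ are constant, and that $\sigma(c)$ converges for every coset $c\in V/U$. Let $\bar S_0\subseteq\bar S$ consist of the cosets with positive limit. Then $|S|\le(1+o(1))|\bar S_0||U|$. Since $|\bar T_0||W|\le|T|\le(\kappa+o(1))|S|$, we get
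\begin{equation}\label{eqn:count}
|\bar T_0|\le\bar\kappa|\bar S_0|.
\end{equation}

We claim that $\sum_jA_jc_j\in\bar T_0$ whenever $c_1,\ldots,c_m\in\bar S$ and at most one of them is outside $\bar S_0$. Suppose that $c_j\in\bar S_0$ for all $j\ne i$, and take $x\in S\cap c_i$. The event that $X_j\in c_j$ for all $j\ne i$ has probability $\Omega(1)$. By ($*$), the variable $A_ix+Y_i$ takes $\Omega(|S|)$ values on this event. These values lie in $T$ and in the coset $\sum_jA_jc_j$. By (\ref{eqn:T0}), this coset meets $T_0$, which proves the claim.

Suppose that there is $c\in\bar S\setminus\bar S_0$. Let $Z$ equal $c$ with probability $\theta$, and otherwise be uniform on $\bar S_0$. By the claim, $\sum_iA_iZ_i$ lies outside $\bar T_0$ with probability $O(\theta^2)$. As $\theta\to0$, we therefore have
\begin{align*}
H(Z)&\ge\log|\bar S_0|+\theta\log(1/\theta)-O(\theta),\\
H\Bigl(\sum_iA_iZ_i\Bigr)&\le\log|\bar T_0|+O(\theta^2\log(1/\theta)).
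\end{align*}
For small $\theta$, these bounds and (\ref{eqn:count}) contradict (\ref{eqn:quotient}).

Thus $\bar S=\bar S_0$. The claim now gives $A(S+U)\subseteq T_0\subseteq T\subseteq A(S+U)$, so these sets coincide. Inequality (\ref{eqn:count}) says that $|T|\le\kappa|S+U|$. The reverse inequality follows from (\ref{eqn:quotient}) with $Z$ uniform on $\bar S$.
\end{proof}

\section{Expansion over global function fields}\label{sec:main}

Throughout this section, $\KK$ is a global function field of characteristic $p$, and $A$ is an irreducible $n\times n$ linear matrix over $\KK$.

The size of $A(S)$ depends only on the additive structure, whereas the height depends on $\KK$. The following invariant accounts for the difference. Let $e(A)\in\{1,2,\ldots,\infty\}$ be the supremum of the numbers $e$ for which there are decompositions into nonzero additive subgroups
\[
\KK^n=V_1\oplus\cdots\oplus V_e=V'_1\oplus\cdots\oplus V'_e\quad\mbox{with }A_iV_j\subseteq V'_j\mbox{ for all }i,j.
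\]

\begin{Thm}\label{thm:main}
Let $A$ be an irreducible linear matrix over a global function field $\KK$. Put $\kappa:=\hgt(A)^{1/e(A)}$, which is read as $1$ if $e(A)=\infty$. There is $\varepsilon>0$, depending on $A$, such that the following hold.
\begin{itemize}
\item[{\rm (1)}] $|A(S)|\ge\kappa|S|$ for every finite $S\subseteq\KK^n$ with $|S|\ge1/\varepsilon$.
\item[{\rm (2)}] Equality holds for arbitrarily large finite subgroups $S$.
\item[{\rm (3)}] If $e(A)<\infty$, $|S|\ge1/\varepsilon$ and $|A(S)|\le(\kappa+\varepsilon)|S|$, then some finite subgroup $U$ satisfies {\rm (\ref{eqn:periodic})}.
\end{itemize}
\end{Thm}

In view of Theorem~\ref{thm:Kneser}, the main task is to prove (1) for subgroups. For a finite subgroup $U\subseteq\KK^n$, put
\[
\delta(U):=\log|A(U)|-\log|U|.
\]
This is an integer multiple of $\log p$, and it is nonnegative by Corollary~\ref{cor:rank}.

\subsection{Riemann--Roch subgroups}

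We first glue the optimal lattices at all places.

\begin{Lem}\label{lem:RR}
Every finite subset of $\KK^n$ lies in a finite subgroup $U_0$ such that $\delta(U_0)=\log\hgt(A)$ and $\delta(U)\ge\delta(U_0)$ for all finite subgroups $U\supseteq U_0$.
\end{Lem}
\begin{proof}
At each place $v$ choose an optimal lattice $L_v$ in (\ref{eqn:absDet}), with $L_v=O_v^n$ for almost all $v$. The families $(L_v)$ and $(A(L_v))$ define vector bundles ${\cal E}$ and ${\cal E}'$ on the smooth projective curve of $\KK$. The $A_i$ give a surjection ${\cal E}^m\to{\cal E}'$. Let ${\cal F}$ be its kernel.

Twisting by a divisor multiplies each $L_v$ by a scalar, which preserves optimality. After twisting by a large effective divisor, we may assume that $H^1$ vanishes for ${\cal E},{\cal E}',{\cal F}$, and that the given set lies in
\[
U_0:=H^0({\cal E})=\{x\in\KK^n\mid x\in L_v\mbox{ for all }v\}.
\]
Since $H^1({\cal F})=0$, we have $A(U_0)=H^0({\cal E}')$. The Riemann--Roch theorem gives $|A(U_0)|/|U_0|=\prod_v\mu(A(L_v))/\mu(L_v)=\hgt(A)$.

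The groups $\KK^n/U_0$ and $\KK^n/A(U_0)$ embed, compatibly with the $A_i$, into
\[
G:=\bigoplus_v\KK_v^n/L_v\quad\mbox{and}\quad G':=\bigoplus_v\KK_v^n/A(L_v).
\]
These are modules over $R:=\prod_vO_v$. A finite submodule of $G$ has the form $\bigoplus_v\tilde L_v/L_v$ for lattices $\tilde L_v\supseteq L_v$. By the optimality of each $L_v$, the operation $A$ does not decrease its size. The group $U/U_0$ lies in a finite submodule, so Theorem~\ref{thm:Hall} gives $|A(U)/A(U_0)|\ge|U/U_0|$.
\end{proof}

\subsection{Additive summands}

A {\em system} ${\cal N}=(N,N')$ is a pair of $\FF_p$-vector spaces with $m$ linear maps $N\to N'$. A homomorphism of systems is a pair of additive maps that commutes with them. Equivalently, systems are modules over the path algebra of the $m$-Kronecker quiver over $\FF_p$. Let ${\cal M}:=(\KK^n,\KK^n)$ with the maps $A_i$. Since $\KK$ acts on ${\cal M}$ by endomorphisms, the following theorem applies to it.

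\begin{Thm}[{Crawley-Boevey~\cite[Section 4]{CB}}]\label{thm:CB}
A module of finite length over its endomorphism ring is a direct sum of indecomposable modules, each of which has a local endomorphism ring with nilpotent radical.
\end{Thm}

Fix such a decomposition of ${\cal M}$, and one summand ${\cal N}=(N,N')$.

\begin{Lem}\label{lem:split}
Every nonzero homomorphism ${\cal N}\to{\cal M}$ is a split injection. The system ${\cal M}$ is a direct sum of $e(A)$ copies of ${\cal N}$.
\end{Lem}
\begin{proof}
The matrices $M_i$ of Lemma~\ref{lem:blowup} have entries in $\FF_p$. So $B=\sum_iA_i\otimes M_i$ is defined on every system and commutes with homomorphisms. It is bijective on ${\cal M}$, and hence on each summand. In particular, both components of a nonzero summand are nonzero.

Consider a family of homomorphisms ${\cal N}\to{\cal M}$ that is closed under multiplication by $\KK$. Let $(Z,Z')$ be the sum of their images. Then $Z$ and $Z'$ are $\KK$-subspaces with $A(Z)\subseteq Z'$. The map $B$ sends $Z^d$ onto $(Z')^d$ and is injective, so $\dim Z=\dim Z'$. By irreducibility, $(Z,Z')$ is $0$ or ${\cal M}$.

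Apply this to the family of all $\varphi$ that are not split injections. Let $\pi:{\cal M}\to{\cal N}$ be the projection. Each $\pi\varphi$ is a non-unit, so it lies in the radical $J$ of ${\rm End}({\cal N})$. If the images summed to ${\cal M}$, we would have ${\cal N}=J{\cal N}$, which is impossible since $J$ is nilpotent. Thus every such $\varphi$ is zero.

Next apply it to the family of all homomorphisms. Their images sum to ${\cal M}$, so every indecomposable summand receives a nonzero homomorphism from ${\cal N}$. Such a homomorphism is a split injection, and hence an isomorphism. Therefore ${\cal M}$ is a direct sum of copies of ${\cal N}$, and ${\rm End}({\cal N})$ is a skew field.

If there are infinitely many copies, then $e(A)=\infty$. If there are $e<\infty$ copies, then ${\rm End}({\cal M})$ is the ring of $e\times e$ matrices over a skew field. It has at most $e$ nonzero pairwise orthogonal idempotents, so $e(A)=e$.
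\end{proof}

Suppose that a summand of ${\cal M}$ splits as $(V_1,V_1')\oplus(V_2,V_2')$, and let $\pi_2$ be the second projection. Counting kernels and images of $\pi_2$ on $U$ and on $A(U)$ gives
\begin{equation}\label{eqn:superadd}
\delta(U)\ge\delta(U\cap V_1)+\delta(\pi_2U)
\end{equation}
for every finite subgroup $U\subseteq V_1\oplus V_2$. Equality holds if $U=U_1\oplus U_2$ with $U_j\subseteq V_j$.

\begin{Lem}\label{lem:seed}
There is a nonzero finite subgroup $U_0\subseteq N$ such that $\delta(U)\ge\log\kappa$ for all finite subgroups $U$ with $U_0\subseteq U\subseteq N$. Moreover, $\KK^n$ has arbitrarily large finite subgroups with $\delta=\log\kappa$.
\end{Lem}
\begin{proof}
For a summand ${\cal V}=(V,V')$ of ${\cal M}$, define
\[
h({\cal V}):=\sup_{U_0}\ \min_{U\supseteq U_0}\delta(U),
\]
where $U_0$ and $U$ range over finite subgroups of $V$. The minimum is nondecreasing in $U_0$. By (\ref{eqn:superadd}), $h$ is additive on finite direct sums. It is nonnegative, and $h({\cal M})=\log\hgt(A)$ by Lemma~\ref{lem:RR}. By Lemma~\ref{lem:split} we get $h({\cal N})=\log\kappa$, also when $e(A)=\infty$. The values of $\delta$ are discrete, so the supremum is attained. This gives $U_0$.

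It follows that every finite subset of $N$ lies in a finite subgroup of $N$ with $\delta=\log\kappa$. If $e(A)<\infty$, then $N$ is infinite, and the last claim follows. If $e(A)=\infty$, take direct sums of copies of a nonzero subgroup with $\delta=0$.
\end{proof}

\subsection{Large subgroups}

We now show that a large subgroup with small $\delta$ contains a copy of $U_0$.

\begin{Prop}\label{prop:subgroup}
Every sufficiently large finite subgroup $U\subseteq\KK^n$ satisfies $\delta(U)\ge\log\kappa$.
\end{Prop}
\begin{proof}
Take $U_0$ from Lemma~\ref{lem:seed}. Since $N$ is countable, there are finite subgroups $U_0\subseteq U_1\subseteq\cdots$ with union $N$. The union of the $A(U_j)$ is $N'$. Let $Z_j$ be the set of homomorphisms $(U_j,A(U_j))\to{\cal M}$, a finite-dimensional $\KK$-vector space. Under restriction, the $Z_j$ form an inverse system with limit ${\rm Hom}({\cal N},{\cal M})$. By finite dimensionality, the images of the $Z_j$ in each fixed term stabilize, and the stable images map onto one another. So we can fix $j$ with the following property:
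\begin{itemize}
\item[(E)] Every element of $Z_j$ agrees on $U_0$ with some homomorphism ${\cal N}\to{\cal M}$.
\end{itemize}

Choose an $\FF_p$-basis $u_1,\ldots,u_a$ of $U_j$. An element of $Z_j$ is given by the images $y_1,\ldots,y_a\in\KK^n$ of this basis. The only constraint is that each relation $\sum_{i,l}c_{il}A_iu_l=0$ with $c_{il}\in\FF_p$ also holds for the $y_l$. Hence $Z_j=\ker\Phi$ for a $\KK$-linear map $\Phi:(\KK^n)^a\to(\KK^n)^b$ that satisfies
\[
\Phi(U^a)\subseteq A(U)^b\quad\mbox{for every subgroup }U.
\]
Let $Z^\circ\subseteq Z_j$ be the $\KK$-subspace of elements that vanish on $U_0$. It is proper, because it does not contain the inclusion map.

Let $U$ be a finite subgroup. We may assume $\delta(U)\le\log\kappa$. Put $\lambda:=(\log|U|)/n$. In what follows, $O(1)$ is independent of $U$. Corollary~\ref{cor:rank}, with $X$ uniform on $U$, gives
\begin{equation}\label{eqn:rankU}
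\log|\Psi(U^k)|\ge\lambda\rank\Psi-O(1)
\end{equation}
for each fixed $\KK$-linear map $\Psi$ on $(\KK^n)^k$. Taking for $\Psi$ the quotient map by $Z^\circ$, we get
\begin{equation}\label{eqn:few}
\log|Z^\circ\cap U^a|\le\lambda\dim Z^\circ+O(1).
\end{equation}

Let $\Pi$ be the quotient map of $(\KK^n)^b$ by the image of $\Phi$. Since $A(\KK^n)=\KK^n$, the group $\Pi(A(U)^b)$ is the image of $U^{mb}$ under a fixed map of rank $bn-\rank\Phi$. The group $\Phi(U^a)$ lies in $A(U)^b\cap\ker\Pi$. By (\ref{eqn:rankU}),
\[
\log|\Phi(U^a)|\le b\log|A(U)|-\log|\Pi(A(U)^b)|\le\lambda\rank\Phi+O(1).
\]
Therefore $\log|Z_j\cap U^a|\ge\lambda\dim Z_j-O(1)$.

Compare this with (\ref{eqn:few}). If $U$ is large, some element of $Z_j$ maps $U_j$ into $U$ and is nonzero on $U_0$. By (E), there is a nonzero $\varphi:{\cal N}\to{\cal M}$ with $\varphi(U_0)\subseteq U$. By Lemma~\ref{lem:split}, it identifies ${\cal N}$ with a summand of ${\cal M}$. Now (\ref{eqn:superadd}), the nonnegativity of $\delta$, and Lemma~\ref{lem:seed} give $\delta(U)\ge\delta(U\cap\varphi(N))\ge\log\kappa$.
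\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (2) is in Lemma~\ref{lem:seed}. If $e(A)=\infty$, then (1) follows from $\Delta\ge0$ in Corollary~\ref{cor:rank}.

Let $e(A)<\infty$. This excludes the case where $n=1$ and only one $A_i$ is nonzero. So $m\ge2$, and Lemma~\ref{lem:redundant} applies. Proposition~\ref{prop:subgroup} gives (\ref{eqn:hypU}) for some $r$. Suppose that $|A(S)|\le(\kappa+1)|S|$, and let $X$ be uniform on $S$. Then $\Delta\le\log(\kappa+1)$. The map $(y_j)_{j\ne i}\mapsto\sum_{j\ne i}A_jy_j$ has rank $n$, so Corollary~\ref{cor:rank} gives (\ref{eqn:hypS}) with $C=n\log(\kappa+1)$.

Theorem~\ref{thm:Kneser}, with $\varepsilon\le1$, now gives (3). Statement (1) follows, since either $|A(S)|>(\kappa+\varepsilon)|S|$ or $|A(S)|=\kappa|S+U|\ge\kappa|S|$.
\end{proof}

\subsection{Examples}

The case $n=1$ is the positive characteristic counterpart of the theorem of Conlon and Lim~\cite{CL2} on algebraic dilates.

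\begin{Cor}
Let $F$ be a field of characteristic $p$, and let $\lambda_1=1,\lambda_2,\ldots,\lambda_m\in F$ generate a subfield $\KK$ of transcendence degree one over $\FF_p$. Then every sufficiently large finite $S\subseteq F$ satisfies
\[
|\lambda_1S+\cdots+\lambda_mS|\ge\Bigl(\prod_v\max_i|\lambda_i|_v\Bigr)|S|,
\]
where $|\cdot|_v$ ranges over the normalized absolute values of $\KK$. Equality holds for arbitrarily large $S$.
\end{Cor}
\begin{proof}
As in~\cite[Lemma 2.1]{CL2}, take a $\KK$-linear map $F\to\KK$ that is injective on $S$. It does not enlarge the sumset, so we may assume $S\subseteq\KK$. The product is $\hgt(A)$ for $A=\sum_i\lambda_ix_i$. An endomorphism of ${\cal M}$ commutes with all $\lambda_i$, and hence is $\KK$-linear. So ${\rm End}({\cal M})=\KK$ and $e(A)=1$.
\end{proof}

For instance, let $d\ge1$. Large sets $S\subseteq\FF_p[t]$ satisfy $|S+tS+t^dS|\ge p^d|S|$, while the optimal constant for $S+t^dS$ is only $p$. Both matrices have height $p^d$ over $\FF_p(t)$, but the second has $e(A)=d$. Thus the exponent $1/e(A)$ cannot be dropped.

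\begin{Ex}\label{ex:skew}
Let $\KK=\FF_p(t)$, and let $E_i$ be the $3\times3$ matrix of the cross product $y\mapsto e_i\times y$. For integers $a,b\ge0$, consider
\[
A=(x_1+tx_4)E_1+(x_2+t^ax_5)E_2+(x_3+t^bx_6)E_3 .
\]
This matrix is alternating of odd order, so its ordinary determinant is zero. It is irreducible, since $A(\KK y)=y^\perp$ for every $y\ne0$.

An endomorphism of ${\cal M}$ preserves each $\ker E_i=\KK e_i$. The relations $e_i\times e_j=\pm e_k$ force it to act by the same additive map on all coordinates. The summand $tE_1$ forces this map to commute with $t$. Hence ${\rm End}({\cal M})=\KK$ and $e(A)=1$.

At each finite place, (\ref{eqn:lowerB}) for the constant matrices $E_1,E_2,E_3$ shows that $|\Det A|_v=1$. At infinity, $A$ acts on lattices in the same way as $tE_1x_1+t^aE_2x_2+t^bE_3x_3$. The latter has $\deg\Det=1+a+b$ by~\cite[Example 5.5]{Hirai}. Therefore
\[
|A(S)|\ge p^{1+a+b}|S|
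\]
for all large finite $S\subseteq\KK^3$, and this is sharp.
\end{Ex}

\appendix
\section{Appendix: the real counterpart}

Over $\RR$, we replace the integrality of $PA_iQ$ by a bound on the trace norm $\|\cdot\|_{\rm tr}$, the sum of the singular values.

\begin{Thm}\label{thm:real}
For real $n\times n$ matrices $A_1,\ldots,A_m$ and every compact $S\subseteq\RR^n$,
\[
\vol A(S)\ge\inf_{P,Q\in{\rm SL}_n(\RR)}\Bigl(\frac1n\sum_i\|PA_iQ\|_{\rm tr}\Bigr)^n\vol S .
\]
\end{Thm}

By the inequality of arithmetic and geometric means, this constant is at least the Brunn--Minkowski constant $(\sum_i|\det A_i|^{1/n})^n$.

The proof adapts Lehec's proof~\cite{Lehec} of the reverse Brascamp--Lieb inequality. Let $\gamma$ be the standard Gaussian measure on $\RR^n$, and let $W$ be a standard Brownian motion. The formula of Bou\'e--Dupuis and Borell (see~\cite[(1)]{Lehec}) states that every bounded measurable $f$ satisfies
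\begin{equation}\label{eqn:Borell}
\log\int e^f d\gamma=\sup_u\EE\Bigl[f\Bigl(W_1+\int_0^1u_s\,ds\Bigr)-\frac12\int_0^1|u_s|^2ds\Bigr],
\end{equation}
where $u$ ranges over bounded processes adapted to $W$.

\begin{proof}
Add to the tuple the $n^2$ matrix units multiplied by $\varepsilon>0$. This does not decrease the infimum, and the new sumset lies in an $O(\varepsilon)$-neighborhood of the compact set $A(S)$. The new terms contribute at least $\varepsilon$ times the product of the Frobenius norms of $P$ and $Q$, so the new infimum is positive and attained. Letting $\varepsilon\to0$ at the end, we may assume this from the start. After changing coordinates and scaling, the minimum is attained at $P=Q=I$, and $\sum_i\|A_i\|_{\rm tr}=n$. We must show that $\vol A(S)\ge\vol S$.

Write $A_i=R_iD_i$ with $R_i$ orthogonal and $D_i$ positive semidefinite. For a symmetric matrix $Z$ of trace zero,
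\[
n\le\sum_i\|R_iD_i^{1/2}\cdot D_i^{1/2}e^{sZ}\|_{\rm tr}\le\frac12\sum_i\bigl(\tr D_i+\tr D_ie^{2sZ}\bigr),
\]
with equality at $s=0$. Hence $\tr(Z\sum_iD_i)=0$ for all such $Z$. The same argument applies to the transposes, so
\[
\sum_iD_i=I,\qquad\sum_iR_iD_iR_i^\top=I .
\]
By the second identity, the block row with blocks $R_iD_i^{1/2}$ has operator norm $1$. Thus $|\sum_iA_iy_i|^2\le\sum_iy_i^\top D_iy_i$ for all vectors $y_i$.

For $c>0$, let $f$ be $0$ on $S$ and $-c$ elsewhere. Let $g$ be $0$ on $A(S)$ and $-c/m$ elsewhere. Then $g(\sum_iA_iy_i)\ge\frac1m\sum_if(y_i)$. Take a process $u$ in (\ref{eqn:Borell}), regarded as a function of the path $W$. Let $u^i$ be the same function of the Brownian motion $R_i^\top W$, and put $w:=\sum_iA_iu^i$. Then
\[
W_1+\int_0^1w_s\,ds=\sum_iA_i\Bigl(R_i^\top W_1+\int_0^1u^i_s\,ds\Bigr).
\]
Each pair $(R_i^\top W,u^i)$ has the law of $(W,u)$, so $\EE|w_s|^2\le\sum_i\EE\,u_s^\top D_iu_s=\EE|u_s|^2$. Thus the expectation in (\ref{eqn:Borell}) for $(g,w)$ is at least that for $(f,u)$, and $\int e^gd\gamma\ge\int e^fd\gamma$.

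Letting $c\to\infty$ gives $\gamma(A(S))\ge\gamma(S)$. Finally apply this to $\tau S$, divide by $\tau^n$, and let $\tau\to0$.
\end{proof}

\end{document}
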